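# Phase Boundaries of Diffusion Models Are Rectifiable and Have Finite Area

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent space of a diffusion model splits into phases, and the generated sample changes abruptly between them. These phase boundaries have been described both as fractals and as analogues of the singular sets of optimal transport. We determine their structure for the exact probability flow ODE, in every dimension and for every compactly supported data distribution. The seeds whose trajectories end at distance at least $r$ from the data form a closed set of finite Gaussian surface area. For every $k$, countably many $\mathcal C^k$ hypersurfaces cover this set up to zero area. At almost every point of it, the posterior becomes an even choice between exactly two samples. In particular, the basins of separated modes have finite perimeter, however irregular the modes are. The proof combines a Lyapunov function for individual trajectories with a Sobolev estimate for densities carried along the ridge between two modes.

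## 1 Introduction

A diffusion model turns a Gaussian seed into a sample by solving the probability flow ODE (PF-ODE) of Song et al. (2021). If the data have separated modes, as the union of manifolds hypothesis suggests (Brown et al., 2023), this map cannot be continuous. Each mode has a basin in latent space, and the basins meet along phase boundaries.

**Two pictures of a phase boundary** Lobashev et al. (2025) magnified such boundaries in Stable Diffusion and reported fractal structure. The paper *Caffarelli Regularity and Hierarchical Phase Boundaries in Diffusion Models*, cited below as [CR], observed that they appear from coarse to fine. It proposed a tamer description. The flow is replaced by a composition of optimal transport maps between truncated marginals, each with a singular set of locally finite area.

**The missing step** A bound for one transport map does not control a composition of unboundedly many. The optimal transport bounds rest on monotonicity, which composition destroys, and the PF-ODE map is in general not optimal (Tanana, 2021). Near a boundary at noise level $\sigma$, the flow stretches distances by a factor exponential in $\sigma^{-2}$, in a direction that may keep turning. This could in principle fold the boundary into a set of infinite area. We prove that it never does.

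**Our contributions**

- We show that an explicit quantity decreases along every PF-ODE trajectory. Its limit orders the phase boundaries into a hierarchy.
- We prove that each level of the hierarchy has finite area and is rectifiable of every order. No smoothness, density or dimension assumption is made on the data.
- We show that almost every boundary point is an even tie between two samples.
- We bound the pullback length spent in high-contrast transitions, uniformly in the noise level.

## 2 THEORETICAL ANALYSIS

### 2.1 NOTATION

Let $d\ge2$, and let $\mu$ be a probability measure on $\mathbb R^d$ with compact support $K$. After rescaling, $K$ lies in the closed unit ball. We write $\gamma$ for the standard Gaussian measure, $\mathcal H^{d-1}$ for Hausdorff measure, and $B_R$ for the closed ball of radius $R$ about the origin. Constants $c,C$ may change between lines and never depend on $\mu$.

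### 2.2 DIFFUSION GENERATIVE MODELS

We use $t=\sigma^{-2}$ as time, so generation corresponds to $t\to\infty$. For a noisy point $x$, put $y=tx$. The posterior law of the clean sample $b$ is

$$\pi_{y,t}(db)\propto \exp\big(b\cdot y-t|b|^2/2\big)\,\mu(db).$$

Write $\langle\cdot\rangle$ for posterior averages, and set

$$m=\langle b\rangle,\qquad X=b-m,\qquad A=\langle X\otimes X\rangle,\qquad u=m-x.$$

The PF-ODE is

$$\dot x=\frac{u}{2t},\qquad\text{equivalently}\qquad \dot y=v:=\frac{m+x}{2}. \tag{1}$$

The seed is $z=\lim_{t\to0}\sqrt t\,x_t$. If $z\sim\gamma$, then $x_t\sim\mu*\mathcal N(0,t^{-1}\mathrm{Id})$. Variance-preserving diffusion and Gaussian flow matching give the same trajectories after rescaling. The predicted clean sample is $\hat x_t(z)=m(y_t,t)$.

### 2.3 A LYAPUNOV FUNCTION ORDERS THE PHASE BOUNDARIES

Define

$$H=\operatorname{tr}A+\tfrac12|u|^2,\qquad \mathcal E=-\tfrac12\big(|X|^2-\operatorname{tr}A+u\cdot X\big). \tag{2}$$

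The function $\mathcal E$ is the time derivative of the log-posterior along (1).

**Theorem 1.** *Along every trajectory,*

$$\dot H=-2\langle\mathcal E^2\rangle-\frac{|u|^2}{2t}. \tag{3}$$

*The limit $\varrho(z)=\lim_{t\to\infty}\operatorname{dist}(x_t,K)$ exists for every seed. Moreover $u\to0$ and $\langle\mathcal E^2\rangle\to0$, while $H$ and $\operatorname{tr}A$ both tend to $\varrho(z)^2$.*

The proof is in Appendix A.1. We define the *phase boundary of contrast $r$* as

$$S_r=\{z:\varrho(z)\ge r\}.$$

It equals $\{z:H_t\ge r^2\text{ for all }t\}$, so it is closed. Decreasing $r$ adds finer boundaries to the coarser ones.

### 2.4 STRUCTURE OF THE SINGULAR SET

**Theorem 2** (Regularity of phase boundaries). *Let $0<r\le1$ and $R\ge1$, and put*

$$\mathfrak m=\inf_{b\in K}\mu\big(B(b,r^4/3000)\big)>0,\qquad M=\big(R^2+\log(1/\mathfrak m)\big)^{(d+1)/2}.$$

*There is a constant $C=C(d,r)$ such that the following hold.*

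1. *(**Finite area**) $\mathcal H^{d-1}(S_r\cap B_R)\le CM$.*
2. *(**Rectifiability**) For every $k$, countably many $\mathcal C^k$ hypersurfaces cover $\mathcal H^{d-1}$-almost all of $S_r$.*
3. *(**Two competing samples**) For $\mathcal H^{d-1}$-almost every $z\in S_r$, there are unit vectors $n_t$ with*
$$W_2\Big(\pi_{y_t,t},\ \tfrac12\delta_{x_t+\varrho(z)n_t}+\tfrac12\delta_{x_t-\varrho(z)n_t}\Big)\to0.$$
4. *(**Bounded pullback length**) For every $t>0$,*
$$\int_{\{z\in B_R:\ \operatorname{tr}A_t\ge r^2\}}\|\nabla_z\hat x_t\|\,dz\le CM.$$

**Corollary 1** (Basins have finite perimeter). *Suppose $K$ is a union of compact sets $K_i$ at mutual distance at least $2r$. Then the basins*

$$\Omega_i=\{z:\limsup_{t\to\infty}\operatorname{dist}(x_t,K_i)<r\}$$

*are open, partition $\mathbb R^d\setminus S_r$, and satisfy $\gamma(\Omega_i)=\mu(K_i)$. Their topological boundaries are rectifiable, and*

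$$\int_{\bigcup_i\partial\Omega_i}e^{-|z|^2/2}\,d\mathcal H^{d-1}\le C(d,r)\big(1+\log(1/\mathfrak m)\big)^{(d+1)/2}.$$

For an empirical distribution, this bound is polylogarithmic in the number of training points. Both results are proved in Appendix A.3.

## 3 METHODS

**Pulling area back to latent space** The variable $w=y/\sqrt t$ solves $\dot w=m/(2\sqrt t)$ with $w_0=z$, and $\nabla_ym=A\succeq0$. Hence $Y_t:z\mapsto y_t$ is a smooth diffeomorphism. For any two trajectories and $s\le t$,

$$|x_t|\le1+\frac{|z|}{\sqrt t},\qquad |z-z'|\le\frac{|y_s-y_s'|}{\sqrt s}\le\frac{|y_t-y_t'|}{\sqrt t}. \tag{4}$$

Let $V=\operatorname{tr}A-\|A\|$ be the posterior variance outside the leading direction. The derivative $E$ of the flow from time $s$ to time $t$ solves $\dot E=\frac12(A+\mathrm{Id}/t)E$. The inverse flow therefore multiplies $(d-1)$-dimensional area by at most

$$\frac{\|E\|}{\det E}\le J:=\exp\Big(-\frac12\int_s^t\Big(V+\frac{d-1}{t'}\Big)dt'\Big). \tag{5}$$

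**The cost of a family of trajectories** Tile $y$-space by closed unit cubes. Consider a family of trajectory segments with integer start and end times. Let $k(Q,s;Q',t)$ be the supremum of $J$ over its segments from $Q$ at time $s$ to $Q'$ at time $t$, with $\sup\emptyset=0$. The *cost* of the family is

$$\sup_{Q,s}\ \sum_{Q',t}k(Q,s;Q',t).$$

Since $J$ is multiplicative, cost is submultiplicative under concatenation.

Fix $h\in(0,1]$. A trajectory is *admissible* on an interval if $|x|\le2$ and $\operatorname{tr}A\ge h$ there. Our main estimate is the following.

**Proposition 1.** *For every sufficiently small $\epsilon>0$, there are $C$ and $T$, depending only on $d,h,\epsilon$, with the following property. Let $1\le t_0\le\Lambda$ and $L\ge0$ be integers. The admissible trajectories on $[t_0,\Lambda]$ that have $V^2>\epsilon$ at $L$ or more integer times have cost at most $C2^{-L/T}$.*

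**Three regimes** By (3), the posterior changes quickly for only a bounded total time. When it changes slowly and $V$ is large, two directions expand and the cost decays. The difficult regime is the remaining one, where a trajectory follows a ridge between two modes for an arbitrarily long time. There $J$ may vary greatly within a single cube. We bound it by the square of a function on the ridge whose Sobolev norm does not increase (Appendix B).

## 4 RELATED WORK

Singular sets of convex functions are rectifiable of order two, with area bounds at each jump size (Alberti et al., 1992; Alberti, 1994). Kitagawa & McCann (2019) study the interfaces created by disconnected targets, and De Philippis & Figalli (2015) prove partial regularity. Part 1 of Theorem 2 establishes for the diffusion map the area bound that [CR, Theorem 2] states for one surrogate transport step.

The map itself was introduced by Kim & Milman (2012). Wan et al. (2025) prove convergence of trajectories and absorption by clusters. For finitely supported data, Pierret et al. (2026) study the topology of the basins, Bozorgnia (2026) shows that they need not be Laguerre cells, and Biccari et al. (2026) describe the late-time dynamics. Sakamoto & Sakamoto (2026) relate transitions to nonuniqueness of the nearest data point. Gao & Jiao (2026) give distribution-free regularity bounds along typical trajectories, whereas phase boundaries consist of exceptional ones. We know of no earlier finite-area or rectifiability theorem for these boundaries with general data.

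Several of our tools are borrowed. The posteriors form the spacetime exponential family of Karczewski et al. (2025), in which $\langle\mathcal E^2\rangle$ is the squared Fisher–Rao speed. If $\rho$ is the noisy density, then $H=d\sigma^2+2\sigma^4\Delta\sqrt\rho/\sqrt\rho$, a rescaled Bohm potential. The weight $J$ is a singular value function in the style of Douady & Oesterlé (1980). Lemma 5 uses the positive commutator method and the IMS localization formula from the theory of Schrödinger operators.

## 5 DISCUSSION

At each fixed contrast, the boundaries of the exact flow are as tame as the optimal transport picture of [CR] predicts, even for fractal data. Fractal boundaries between separated modes therefore cannot persist under unlimited magnification of the exact, unguided flow.

The theorem does not cover learned scores or guidance. Our constant $C(d,r)$ is very large, so a complicated appearance over finitely many scales remains possible. We do not determine the optimal growth of the area as $r\to0$, and we do not claim continuity of the generative map within a basin.

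# A PROOFS FROM SECTIONS 2 AND 3

## A.1 PROOF OF THEOREM 1

Regard posterior quantities as functions of $(y,t)$. Let $\nabla=\nabla_y$ and $D=\partial_t+v\cdot\nabla$. The function $\mathcal E$ is $b\cdot v-|b|^2/2$ minus its posterior mean. Thus

$$\nabla\langle f\rangle=\langle\nabla f\rangle+\langle fX\rangle,\qquad D\langle f\rangle=\langle Df\rangle+\langle f\mathcal E\rangle. \tag{6}$$

In particular,

$$\nabla v=\tfrac12(A+\mathrm{Id}/t),\qquad Dm=\langle X\mathcal E\rangle,\qquad DA=\langle X\otimes X\,\mathcal E\rangle.$$

Any first derivative $\partial\mathcal E$ is affine in $b$, with slope $\partial v$. Put

$$I=\langle\mathcal E^2\rangle+t^{-2}.$$

For $t\ge1$ and $|x|\le10$, these formulas give

$$|DI|\le CI,\qquad |\nabla I|+|DA|+|Dv|\le C\sqrt I. \tag{7}$$

They also give $DH=\langle(|X|^2+u\cdot X)\mathcal E\rangle-|u|^2/(2t)$, which is (3).

If $|x|\le2$, then $H<6$. Along any trajectory in this region with $t\ge1$, (3) and (7) yield

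$$\int I\,dt\le4,\qquad \sum_{t\in\mathbb N}I_t\le C. \tag{8}$$

By (4), every trajectory eventually stays in this region. Hence $I\to0$.

Now define

$$q=\langle|b-x|^2\rangle=\operatorname{tr}A+|u|^2,\qquad \phi=-\frac2t\log\int e^{-t|b-x|^2/2}\,d\mu(b).$$

Then $\phi-q=\frac2t\mathrm{KL}(\pi\|\mu)\ge0$. For $|x|\le2$ and $0<s\le1$,

$$\operatorname{dist}(x,K)^2\le q\le\phi\le\operatorname{dist}(x,K)^2+7s-\frac2t\log\inf_{b\in K}\mu(B(b,s)). \tag{9}$$

Direct differentiation gives

$$D\phi=-(\phi-q+|u|^2)/t\le0. \tag{10}$$

So $\phi$, $q$ and $\operatorname{dist}(x,K)^2$ have a common limit. Therefore $|u|^2=2(q-H)$ converges. Its limit is zero, because $\int^\infty|u|^2dt/t<\infty$ by (3). $\square$

**Lemma 1.** *If $t\ge1$ and $|y-y'|\le\sqrt d$, then*

$$A'\preceq C_dA,\qquad V'\le C_dV,\qquad |v-v'|^4\le C_d(I+I'),$$

*where primes denote values at $(y',t)$.*

*Proof.* Posterior densities along the segment have bounded ratios. This gives the first two bounds. Let $\bar A$ be the average of $A$ on the segment. Since $\mathcal E-\mathcal E'=b\cdot(v-v')+\text{const}$, we have $(v-v')^\top\bar A(v-v')\le C(I+I')$. By Cauchy–Schwarz,

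$$2|v-v'|^2=(v-v')^\top(\bar A+\mathrm{Id}/t)(y-y')\le C\sqrt{I+I'}.\qquad\square$$

**Lemma 2.** *There is an integer $t_0$ with $(R+\sqrt d)^2\le t_0\le C(d,r)(R^2+\log(1/\mathfrak m))$ such that the following holds. If $|z|\le R$, $\Lambda\ge t_0$ and $\operatorname{tr}A_\Lambda\ge r^2/2$, then $\operatorname{tr}A_t\ge r^2/8$ on $[t_0,\Lambda]$.*

*Proof.* By (9), we can choose $t_0$ so that $\phi-q\le\varsigma:=r^4/200$ from then on. Equations (3) and (10) give $D(2H-\phi)\le\varsigma/t$. Since $\operatorname{tr}A=2H-q$,

$$\operatorname{tr}A_s\le\operatorname{tr}A_t+\varsigma\big(1+\log(s/t)\big)\qquad(s\ge t\ge t_0).$$

Suppose $\operatorname{tr}A_t<r^2/8$ for some $t\in[t_0,\Lambda]$. Then $\operatorname{tr}A\le r^2/4$ on $[t,te^{24/r^2}]$, so this interval ends before $\Lambda$. On it $H\ge H_\Lambda\ge r^2/2$, whence $|u|^2\ge r^2/2$. By (3), $H$ drops by at least $6$, which is impossible. $\square$

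## A.2 PROOF OF PROPOSITION 1

Consider the region

$$\mathcal U=\{t\ge1,\ |x|<10,\ \operatorname{tr}A>h/10,\ V<h/100\}.$$

On $\mathcal U$, the top eigenvalue $a$ of $A$ has a uniform spectral gap. Let $n$ be a unit eigenvector, with its sign chosen locally. Set $X_n=n\cdot X$, $X_\perp=X-X_nn$, and

$$\theta=\langle X_n\mathcal E\rangle/a,\qquad \mathcal F=\mathcal E-\theta X_n,\qquad \omega=V^2+\langle\mathcal F^2\rangle+t^{-2}.$$

Thus $V^2+I=\omega+a\theta^2$. Put $\omega=\infty$ outside $\mathcal U$. Lemma 3 below shows that $|D\omega|\le C\omega$ on $\mathcal U$.

An integer time $t$ is *quiet* for a trajectory if $\omega_t\le\epsilon$ and the trajectory is admissible on $[t,t+T_0]$. The constant $T_0$ is chosen in Lemma 6. Appendix B proves the following.

**Proposition 2.** *Let $\epsilon$ be sufficiently small. Fix a starting cube and time, and consider segments starting there whose integer times are all quiet. Let each inner supremum range over those ending in $Q$ at time $t$. Then*

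$$\sup_t\sum_Q\sup J\le C,\qquad \sum_t\sum_Q\sup\,(\omega_tJ)\le C,$$

*where $C=C(d,h,\epsilon)$.*

Take an integer $T\ge T_0$. Cut each admissible trajectory into alternating *runs* and *blocks*, starting with a run.

- A run stops at the first integer time $t$, possibly its initial time, with $t>\Lambda-T$ or $\omega_t>\epsilon$.
- If $t>\Lambda-T$, what is left is the *remainder*.
- Otherwise $[t,t+T]$ is a block, and a new run follows it.

**Runs.** All integer times of a run except its last are quiet. If the run is nonempty, its last quiet time either equals $\Lambda-T$ or has $\omega\ge\epsilon/C$. The speed $|v|$ is bounded and $J\le1$, so one further step costs a bounded factor. By Proposition 2, runs have cost at most some $C_1\ge1$ independent of $T$.

**Blocks.** Call a block *slow* if $\int I\,dt\le\eta$ over it. By (7), $I\le C\eta$ throughout a slow block. If $\eta$ is small in terms of $T$ and $\epsilon$, then $V^2\ge\epsilon/2$ initially, and $V\ge\sqrt\epsilon/2$ throughout.

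By Lemma 1 and (7), two slow blocks starting in the same cube at the same time have velocities differing by at most $C\eta^{1/4}+CT\sqrt\eta$. For small $\eta$, they end within distance $\sqrt d+1$ of each other. Slow blocks therefore have cost at most $C_de^{-\sqrt\epsilon T/4}$. Choose $T$, and then $\eta$, so that this is at most $1/(4C_1)$.

**Summation.** The other blocks and the remainders have cost at most some $C_2\ge1$. By (8), at most $4/\eta$ blocks of a trajectory are not slow. Trajectories with exactly $j$ blocks thus have cost at most

$$C_1^{j+1}C_2\sum_{l\le4/\eta}\binom jl C_2^l(4C_1)^{l-j}\le C2^{-j}.$$

If $V^2>\epsilon$ at $L$ integer times, then $L\le(j+1)T$. Summing over these $j$ proves the proposition. $\square$

## A.3 PROOFS OF THEOREM 2 AND COROLLARY 1

Take $t_0$ from Lemma 2, and put $h=r^2/(8C_d)$ with $C_d\ge1$ from Lemma 1.

**Part 1.** Let $E=S_r\cap B_R$. By Theorem 1 and Lemma 2, its trajectories have $\operatorname{tr}A\ge r^2/8$ for all $t\ge t_0$.

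For an integer $\Lambda\ge t_0$, take all cubes meeting $Y_\Lambda(E)$. Let $U_\Lambda\supset E$ be the interior of the preimage of their union. By (4) and Lemma 1, every trajectory ending in these cubes is admissible on $[t_0,\Lambda]$.

There are at most $Ct_0^d$ starting cubes, and $Y_{t_0}^{-1}$ is $t_0^{-1/2}$-Lipschitz. Apply (5) to the faces of the final cubes, and use Proposition 1 with $L=0$. This gives

$$\mathcal H^{d-1}(\partial U_\Lambda)\le Ct_0^{(d+1)/2}\le CM. \tag{11}$$

The Jacobian determinant also gives $|U_\Lambda|\le C\Lambda^de^{-h(\Lambda-t_0)/2}\to0$.

We now use the boxing argument of Gustin (1960). Each point of $E$ is the centre of a ball in which $U_\Lambda$ has density $1/2$. Its radius $s$ is at most $C|U_\Lambda|^{1/d}$. By the relative isoperimetric inequality, $\partial U_\Lambda$ has area at least $cs^{d-1}$ in that ball. Vitali's covering lemma then covers $E$ by balls with $\sum s^{d-1}\le CM$. Their radii tend to zero as $\Lambda\to\infty$, which proves Part 1.

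**Part 4.** We have $\|\nabla_z\hat x_t\|\le\|\nabla_zY_t\|$. After changing variables to $y$, the integrand is at most $\|\nabla_zY_t\|/\det\nabla_zY_t$.

For integer $t\ge t_0$, Lemma 2 and Proposition 1 bound the integral as in (11). A fraction of a step costs only a constant factor. For $t\le t_0$, the integrand is at most $t^{-(d-1)/2}$, and the image of $B_R$ has volume at most $C(R\sqrt t+t)^d$. This again gives $CM$.

**Part 3.** Fix $L$ and $t_1$. Consider the seeds in $E$ with $V^2>C_d^2\epsilon$ at $L$ or more integer times in $[t_0,t_1]$. Repeat Part 1 for this subset, with $\Lambda\ge t_1$. By Lemma 1, all trajectories ending in the selected cubes have $V^2>\epsilon$ at $L$ or more times. The subset therefore has $\mathcal H^{d-1}$-measure at most $CM2^{-L/T}$.

Let $t_1\to\infty$, then $L\to\infty$, and finally $\epsilon\to0$ along a sequence. With (7), we obtain $V_t\to0$ for $\mathcal H^{d-1}$-almost every $z\in E$. For such $z$, Theorem 1 and (2) show that $X_\perp\to0$ and $X_n^2\to\varrho(z)^2$ in posterior mean square. Since $\langle X_n\rangle=0$, Part 3 follows.

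**Part 2.** Fix $k\ge2$. Choose successively small constants $\varkappa$, $\rho$ and $\epsilon'$. For an integer $t_1\ge t_0$, call a trajectory from $E$ *regular* if $V+I\le\epsilon'$ for all $t\ge t_1$. Let $G$ be the compact set of their positions at time $t_1$. By the proof of Part 3, it suffices to treat each such $G$.

Let $\delta\ne0$ be the difference of two regular trajectories. While $|\delta|\le\rho$,

$$\dot\delta=\tfrac12a(n\cdot\delta)n+O(\rho|\delta|),\qquad |\dot n|\le C\sqrt{\epsilon'}.$$

So the cone $|n\cdot\delta|\ge\varkappa|\delta|$ is forward invariant. By (4), $|\delta|$ eventually reaches $\rho$. If $\delta$ were then in the cone, we would have $|\dot\delta|\ge c\varkappa\rho$, contradicting Lemma 1. Consequently

$$|n\cdot\delta|\le\varkappa|\delta|\quad\text{and}\quad|\dot\delta|\le C\varkappa|\delta|\qquad\text{whenever }|\delta|\le\rho. \tag{12}$$

Thus $G$ is locally a Lipschitz graph over a subset of a hyperplane.

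To obtain higher order, centre the time-one maps along one regular trajectory. Their derivatives of each order are uniformly bounded. Their linear parts are $\mathrm{Id}+(e^{a/2}-1)n\otimes n+O(\sqrt{\epsilon'})$. The transposes contract a narrow cone of directions about $n$, which yields invariant hyperplanes close to $n^\perp$. In orthogonal coordinates adapted to these hyperplanes, the maps are

$$(\xi,s)\mapsto(\mathsf B_t\xi+\mathsf b_ts,\ \Theta_ts)+O(|\xi|^2+s^2),$$

with $\|\mathsf B_t\|\le1+C\sqrt{\epsilon'}$ and $\Theta_t\ge e^{h/4}$.

There are polynomials $P_t$, with terms of degrees $2,\dots,k$ and bounded coefficients, whose graphs $s=P_t(\xi)$ are invariant up to $O(|\xi|^{k+1})$. Indeed, the degree-$l$ equation is

$$\Theta_tP_t^{(l)}=P_{t+1}^{(l)}\circ \mathsf B_t+\text{terms determined by lower degrees},$$

which is solved by a contraction on bounded sequences.

For another regular trajectory, let $\Delta_t=s-P_t(\xi)$. While $|\delta_t|\le\rho$,

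$$|\Delta_{t+1}|\ge e^{h/8}|\Delta_t|-C|\delta_t|^{k+1}.$$

At the last such integer time $t_2$, the distance $|\delta_{t_2}|$ is comparable to $\rho$, so $|\Delta_{t_2}|\le C_\rho|\delta_{t_2}|^{k+1}$. Iterating backwards and using (12),

$$|\Delta_{t_1}|\le C_\rho\sum_{t=t_1}^{t_2}e^{-h(t-t_1)/8}|\delta_t|^{k+1}\le C_\rho|\delta_{t_1}|^{k+1}.$$

Hence the Lipschitz function defining $G$ has, at each point of its domain, a polynomial approximation with error $O(|\cdot|^{k+1})$. A measurable function with this property agrees with a $\mathcal C^k$ function outside a set of arbitrarily small measure (Liu & Tai, 1994). This proves Part 2. $\square$

**Corollary 1.** If $\varrho(z)<r$, then $\phi<r^2$ at some time, for $z$ and all nearby seeds. By (9) and (10), their trajectories remain thereafter within a distance less than $r$ of the same $K_i$. So the basins are open and partition $\mathbb R^d\setminus S_r$.

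The set $S_r$ is Lebesgue null and the law of $x_t$ tends to $\mu$, so $\gamma(\Omega_i)=\mu(K_i)$. Finally $\partial\Omega_i\subset S_r$. Part 2 gives rectifiability, and summing Part 1 over shells gives the Gaussian bound. $\square$

# B SUPPORTING LEMMAS AND PROOF OF PROPOSITION 2

Constants may depend on $d$, $h$ and the order of differentiation. From the cutoff in B.3 onward, they may also depend on $\epsilon$, except in Lemma 6.

## B.1 POSTERIORS CLOSE TO TWO POINTS

Let $\partial$ denote a spatial derivative or $D$. Let $\mathsf s$ be its score in (6), namely a component of $X$ or $\mathcal E$. Let $\mathcal A$ be the algebra of functions on $\mathcal U$ whose iterated $\partial$-derivatives of each order, including order zero, are uniformly bounded. It contains $x$, $1/t$, all posterior moments, $n$, $1/a$ and $\theta$.

Let $\mathcal M\subset\mathcal A$ be the ideal generated by

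$$1/t,\qquad\langle X_\perp f\rangle,\qquad\langle\mathcal Ff\rangle,$$

where $f$ ranges over polynomials in $X$ with coefficients in $\mathcal A$. Tensor statements are understood componentwise.

**Lemma 3.** *The ideal $\mathcal M$ contains $V$ and $\partial n$, and is closed under $\partial$. Its elements are $O(\sqrt\omega)$. All derivatives of $\langle\mathcal F^2\rangle$ and of $\omega$ are $O(\omega)$.*

*Proof.* Equation (2) can be written as

$$X_n^2=\operatorname{tr}A-(u\cdot n+2\theta)X_n-(u+X_\perp)\cdot X_\perp-2\mathcal F.$$

Hence every polynomial has the form $f=f_0+f_1X_n+X_\perp\cdot f_2+\mathcal Ff_3$, with $f_0,f_1\in\mathcal A$ and $f_2,f_3$ polynomials. Since $\langle X_\perp\rangle=\langle X_\perp X_n\rangle=0$,

$$|\langle X_\perp f\rangle|\le C\big(V+\langle\mathcal F^2\rangle^{1/2}\big).$$

So all generators are $O(\sqrt\omega)$.

Clearly $V=\langle|X_\perp|^2\rangle\in\mathcal M$. Also $\partial n=(a-A)^{-1}\langle X_\perp X_n\mathsf s\rangle\in\mathcal M$, with the inverse taken on $n^\perp$. It follows that $\partial X_\perp$ is affine in $X$, with coefficients in $\mathcal M$.

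The same holds for $\partial\mathcal F=c_0+c_1X_n+c_\perp\cdot X_\perp$. Indeed, $c_\perp=(\partial v)_\perp-\theta\,\partial n\in\mathcal M$. Differentiating $\langle\mathcal F\rangle=\langle\mathcal FX_n\rangle=0$ gives

$$c_0=-\langle\mathcal F\mathsf s\rangle,\qquad ac_1=-\langle\mathcal F(\partial X_n+X_n\mathsf s)\rangle,$$

and both belong to $\mathcal M$. Closure under $\partial$ now follows from (6).

Finally, the derivative of $\langle\mathcal F^2f\rangle$ is an expression of the same type plus products of two elements of $\mathcal M$. This proves the last assertion. $\square$

## B.2 THE RIDGE

By (6),

$$\begin{aligned}
\nabla(a\theta)&=\nabla n\cdot\langle X\mathcal E\rangle+\langle XX_n\mathcal E\rangle+\tfrac12a(a+1/t)n,\\
D(a\theta)&=Dn\cdot\langle X\mathcal E\rangle+\langle X_n\mathcal E^2\rangle+a\,n\cdot Dv.
\end{aligned} \tag{13}$$

Together with (7), this gives

$$\nabla\theta=\tfrac12an+O(\sqrt I),\qquad D\theta=\tfrac12a\theta+O(I+1/t). \tag{14}$$

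Where $\omega$ is small, $\{\theta=0\}$ is therefore a smooth hypersurface, which we call the *ridge*. Its unit normal is $\nu=\nabla\theta/|\nabla\theta|$. It is preserved by the *ridge flow*, whose velocity is $v+\beta\nu$ with $\beta=-D\theta/|\nabla\theta|$.

Let $g$ be the induced metric and $\mathrm{II}=\nabla\nu$ the second fundamental form. Let $X_T$ be the tangential part of $X$, and put $M_k=\langle X_T^{\otimes k}\rangle$. Along the ridge flow,

$$\dot g=M_2+g/t+2\beta\,\mathrm{II}. \tag{15}$$

For tensors on the ridge, $\nabla$ now denotes the covariant derivative. Call a tensor *small* if it and all its covariant derivatives are $O(\sqrt\omega)$. Call it *negligible* if they are all $O(\omega)$.

**Lemma 4.** *On the ridge, $\nu-n$, $\beta$, $\mathrm{II}$ and $\langle X_Tf\rangle$ are small, for every polynomial $f$ as above. The function $I$, the curvature tensor, and $\nabla M_k-M_{k+1}$ for $k\ge2$ are negligible. Moreover,*

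$$|\nu-n|\le C\sqrt I,\qquad|\beta|\le C(I+1/t).$$

*Proof.* On the ridge, $\mathcal E=\mathcal F$ and $I=\langle\mathcal F^2\rangle+t^{-2}$. Lemma 3 and (13) give the assertions about smallness and about $I$. The Gauss equation handles the curvature. For a tangent vector $\xi$,

$$\nabla_\xi X_T=-M_2\xi-(X\cdot\nu)\,\mathrm{II}\,\xi.$$

By (6), $\nabla M_k-M_{k+1}$ is thus a sum of products of two small tensors. The last two bounds follow from (14). $\square$

For $1\le i\le6$, define

$$\Sigma_t^i=\{y:\theta=0,\ \omega\le C_0^i\epsilon,\ \operatorname{tr}A\ge h/(i+1),\ |x|\le2+i\}.$$

Choose $\rho>0$ small, $C_0$ large, and then $\epsilon$ small. Two properties follow.

- In each ball of radius $4\rho$ centred on $\Sigma_t^6$, the ridge is a single graph with bounded derivatives. This follows from (7) and (14).
- Moving a point of $\Sigma^i$, $i\le5$, by at most $4\rho$ along the ridge, or by the ridge flow for at most unit time, lands in $\Sigma^{i+1}$. Indeed, $\omega$ changes by a bounded factor, while $\operatorname{tr}A$ and $x$ change by $O(\sqrt\omega)$.

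For small $\epsilon$, Lemma 4 also gives, on $\Sigma^6$,

$$g/t+2\beta\,\mathrm{II}\succeq-CI\,g. \tag{16}$$

## B.3 A DECREASING SOBOLEV NORM

Let $\psi$ be smooth and supported in $\Sigma_t^4$. Evolve it along the ridge flow by

$$\dot\psi=-\big(\tfrac14\operatorname{tr}\dot g+\kappa I\big)\psi, \tag{17}$$

and write $U_t\psi$ for the result at time $t+1$. Thus $\psi^2$ is a transported density that is also damped at rate $2\kappa I$.

For each data point, define the operator $\mathsf L=\nabla_{X_T}+\frac12|X_T|^2$ on tensors. With integrals taken over the ridge, put

$$\mathcal N_j=\int\psi(-\Delta)^j\psi,\quad \mathcal B_j=\int\big\langle|\mathsf L\nabla^j\psi|^2\big\rangle,\quad \mathcal I_j=\int I|\nabla^j\psi|^2,\quad \mathcal R_j=\int\omega|\nabla^j\psi|^2.$$

For $N=d+3$ and a large constant $\Gamma$, set

$$\mathcal N=\sum_{j=0}^N\Gamma^{N-j}\mathcal N_j,\qquad \mathcal R=\sum_{j=0}^{N-1}\Gamma^{N-1-j}\mathcal R_j.$$

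We repeatedly use the following fact.

**(E)** The quadratic form of a real scalar differential operator of order at most $2j-1$ with negligible coefficients is $O(\sum_{i<j}\mathcal R_i)$.

To see this, note that its symmetric part has order at most $2j-2$, and integrate by parts to balance the derivatives. In particular, $\mathcal N$ is equivalent to the squared $H^N$ norm when $\Gamma$ is large.

Finally, choose a smooth function $\alpha$ of $(\omega,\operatorname{tr}A,x)$ with values in $[0,\pi/2]$, equal to $0$ on $\Sigma^3$ and to $\pi/2$ outside $\Sigma^4$. Its tangential gradient is small. Put $\chi=\cos\alpha$.

**Lemma 5.** *There are constants $\kappa$ and $\Gamma$ such that*

$$\mathcal N(\chi U_t\psi)+\mathcal R(U_t\psi)\le\mathcal N(\psi).$$

*Proof.* **Step 1: an uncertainty inequality.** Consider the tangent field $Z=\langle X_T\mathcal E\rangle$. By (6) and Lemma 4,

$$\operatorname{div}Z=\langle|X_T|^2\mathcal E\rangle+\tfrac12\operatorname{tr}_g(A^2+A/t)+O(\sqrt{\omega I}).$$

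Here $\operatorname{tr}_g$ is the trace over the tangent space, so $\operatorname{tr}_g(A^2)\ge(\operatorname{tr}_gA)^2/d\ge V^2/d$. For $\varphi=\nabla^j\psi$, integrating $\operatorname{div}(|\varphi|^2Z)$ gives

$$\frac1{2d}\int V^2|\varphi|^2\le-2\int\langle\mathcal E\,\varphi\cdot\mathsf L\varphi\rangle+C\int\sqrt{\omega I}\,|\varphi|^2.$$

Since $\omega=V^2+I$ on the ridge, Cauchy–Schwarz yields

$$\mathcal R_j\le C\big(\sqrt{\mathcal B_j\mathcal I_j}+\mathcal I_j\big)\le C\Gamma^{-1/2}(\mathcal B_j+\Gamma\mathcal I_j). \tag{18}$$

**Step 2: differentiation.** For a symmetric tensor $\mathsf c$, define

$$\mathsf P_{\mathsf c}\psi=-\operatorname{div}(\mathsf c\nabla\psi)-\tfrac14(\Delta\operatorname{tr}\mathsf c)\psi.$$

In coordinates following the ridge flow, $\mathcal T=\partial_t+\frac14\operatorname{tr}\dot g$ satisfies

$$\frac d{dt}\int\psi_1\psi_2=\int(\mathcal T\psi_1)\psi_2+\psi_1\mathcal T\psi_2,\qquad[\mathcal T,-\Delta]=-\mathsf P_{\dot g}.$$

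Consequently,

$$\dot{\mathcal N}_j=-\sum_{i<j}\int\psi(-\Delta)^i\mathsf P_{\dot g}(-\Delta)^{j-1-i}\psi-2\kappa\int I\psi(-\Delta)^j\psi. \tag{19}$$

Up to errors covered by (E), the last term is $-2\kappa\mathcal I_j$. Likewise, the part $\mathsf c=g/t+2\beta\,\mathrm{II}$ of (15) contributes $-j\int\mathsf c(\nabla^j\psi,\nabla^j\psi)$, where $\mathsf c$ contracts one pair of indices. By (16), this is at most $C\mathcal I_j$.

**Step 3: the contribution of $M_2$.** First calculate in flat space, with a constant vector $X$ and the weight $p(y)=e^{X\cdot y}$. Then $\mathsf L=X\cdot\nabla+\frac12|X|^2$ commutes with derivatives, and

$$\mathsf P_{pX\otimes X}=-p\,\mathsf L^2=\mathsf L^*p\,\mathsf L.$$

The corresponding integral in the sum in (19) equals

$$\int p\,\big[(-\Delta)^i\mathsf L\psi\big]\big[(-\Delta)^{j-1-i}\mathsf L\psi\big].$$

Integrating by parts turns this into $\int p|\mathsf L\nabla^{j-1}\psi|^2$ plus cross terms. Each cross term pairs $\mathsf L\nabla^l\psi$ with $\mathsf L\nabla^{l'}\psi$, where $l\le j-1$ and $l'\le j-2$. Its coefficient is $p$ times a polynomial in $X$.

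After expanding $\mathsf L$, this is an identity linear in the tensors $pX^{\otimes k}$ with $k\ge2$. It uses only integration by parts, commutation of derivatives, and the rule $\nabla(pX^{\otimes k})=pX^{\otimes(k+1)}$.

Repeat these operations on the ridge, with $M_k$ in place of $pX^{\otimes k}$. Integration by parts remains exact. By Lemma 4, each use of the other two rules produces an error with negligible coefficients and at most $2j-1$ derivatives on $\psi$. These errors are covered by (E).

The main term becomes $\mathcal B_{j-1}$. The cross terms become posterior averages, bounded by $C\sqrt{\mathcal B_l\mathcal B_{l'}}$. Taking $\kappa$ large, we conclude that

$$\dot{\mathcal N}_j\le-\tfrac12\mathcal B_{j-1}-\mathcal I_j+C\sum_{i<j-1}\mathcal B_i+C\sum_{i<j}\mathcal R_i\qquad(1\le j\le N),$$

and $\dot{\mathcal N}_0\le-\mathcal I_0$.

**Step 4: summation.** The constants above do not depend on $\Gamma$. For large $\Gamma$, summing and applying (18) gives

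$$\dot{\mathcal N}\le-\tfrac14\sum_{j<N}\Gamma^{N-1-j}(\mathcal B_j+\Gamma\mathcal I_j)+C\mathcal R\le-c\sqrt\Gamma\,\mathcal R.$$

Over a unit interval, the ridge flow, its inverse and the multiplier in (17) have bounded derivatives, and $\omega$ changes by a bounded factor. Hence $\mathcal R(U_t\psi)$ is at most $C$ times the value of $\mathcal R$ at any earlier time in the interval, with $C$ independent of $\Gamma$. Thus

$$\mathcal N(U_t\psi)+c\sqrt\Gamma\,\mathcal R(U_t\psi)\le\mathcal N(\psi).$$

**Step 5: the cutoff.** For real $\varphi$,

$$\mathcal N_j(\varphi\cos\alpha)+\mathcal N_j(\varphi\sin\alpha)=\operatorname{Re}\int\varphi e^{-\mathrm i\alpha}(-\Delta)^j(e^{\mathrm i\alpha}\varphi).$$

The right side is $\mathcal N_j(\varphi)$ plus terms at least quadratic in derivatives of $\alpha$. These are covered by (E). Therefore $\mathcal N(\chi\varphi)\le\mathcal N(\varphi)+C\mathcal R(\varphi)$, and a large $\Gamma$ completes the proof. $\square$

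## B.4 COMPARISON WITH TRUE TRAJECTORIES

Subscripts on $I$ and $\omega$ denote values along the true trajectory.

**Lemma 6.** *There is $T_0$ such that the following hold for sufficiently small $\epsilon$.*

1. *At each quiet time, there is $p_t\in\Sigma_t^1$ such that $y_t-p_t$ is parallel to $n(y_t,t)$ and has length at most $C\sqrt{I_t}$.*
2. *Suppose $t$ and $t+1$ are quiet, and let $p(s)$ follow the ridge flow from $p_t$. Then $|p(t+1)-p_{t+1}|\le C\sqrt{I_t\omega_t}$. For $s\in[t,t+1]$, we also have $I(p(s),s)\le CI_t$ and*
$$\Big|\operatorname{tr}\dot g(p(s),s)-V(y_s,s)-\frac{d-1}s\Big|\le C\big(I_t+\sqrt{I_t\omega_t}\big).$$

*Proof.* Fix a small $\theta_0>0$, and take $T_0>8/(h\theta_0^2)$. After a quiet time, $\omega\le e^{CT_0}\epsilon$ for a time $T_0$. By (14),

$$D\theta=\tfrac12a\theta+O(\theta^2+\sqrt\omega).$$

For small $\epsilon$, the value $|\theta|$ cannot cross $\theta_0$ downwards during this interval. If initially $|\theta|\ge\theta_0$, then $\int I\ge h\theta_0^2T_0/2>4$, contradicting (8). Hence $|\theta|<\theta_0$. By (14), $\theta$ vanishes at a point within distance $C|\theta|$ along the line through $y_t$ in direction $n$. This proves the first assertion.

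Put $\delta(s)=y_s-p(s)$. By (7) and Lemma 4, $|\beta|\le C(\sqrt{I_t}+|\delta|)$. Grönwall's inequality gives $|\delta|+|\beta|\le C\sqrt{I_t}$, and then $I(p(s),s)\le CI_t$. The trace estimate follows from (15), because $|\nabla V|\le C\sqrt\omega$ and $\operatorname{tr}M_2-V=O(|\nu-n|^2)$.

Let $P_0$ be the orthogonal projection onto $n(y_t,t)^\perp$. On the segments joining $y_s$ to $p(s)$, Lemma 3 shows that $\omega$ is comparable to $\omega_t$ and that $n$ varies by $O(\sqrt{\omega_t})$. Thus $P_0\nabla v$ and $P_0\nu$ are $O(\sqrt{\omega_t})$. It follows that

$$|P_0\dot\delta|\le C\sqrt{I_t\omega_t}.$$

Also $P_0\delta(t)=0$ and $|P_0(y_{t+1}-p_{t+1})|\le C\sqrt{I_t\omega_t}$. Since $p(t+1)$ and $p_{t+1}$ lie on one Lipschitz graph over the range of $P_0$, their distance satisfies the claimed bound. $\square$

## B.5 PROOF OF PROPOSITION 2

At each integer time $t$, choose a maximal $\rho$-separated set $\{o_l\}\subset\Sigma_t^1$. Choose nonnegative bumps $\zeta_l$ on the ridge, equal to one on $B(o_l,\rho)$ and supported in $B(o_l,2\rho)$, with bounded derivatives. The balls $B(o_l,4\rho)$ have bounded overlap.

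**Construction of a majorant.** At the starting time, let $\Psi$ be the sum of the boundedly many bumps near the starting cube. Then $\Psi\ge1$ at every relevant point $p_t$, and $\mathcal N(\Psi)\le C$.

Given $\Psi_t\ge0$, put $\tilde\Psi=U_t\Psi_t$. Using the points and bumps at time $t+1$, define

$$c_l=\|\tilde\Psi\|_{\mathcal C^2(B(o_l,3\rho))},\qquad \Psi_{t+1}=\chi\tilde\Psi+\tau\sum_l\omega(o_l)c_l\zeta_l,$$

where $\tau>0$ is a small constant. Sobolev embedding gives

$$\sum_l\omega(o_l)c_l^2\le C\mathcal R(\tilde\Psi).$$

When expanding $\mathcal N(\Psi_{t+1})$, place all derivatives in the added terms on the bumps. This yields

$$\mathcal N(\Psi_{t+1})\le\mathcal N(\chi\tilde\Psi)+C\tau\mathcal R(\tilde\Psi).$$

We also have $\mathcal R(\Psi_{t+1})\le C\mathcal R(\tilde\Psi)$. For small $\tau$, Lemma 5 therefore telescopes to

$$\sup_t\mathcal N(\Psi_t)+\sum_t\mathcal R(\Psi_t)\le C. \tag{20}$$

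**Domination.** Consider a step between quiet times, and let $J_t$ be its weight (5). Equation (17) and Lemma 6 give

$$\sqrt{J_t}\,\Psi_t(p_t)\le\exp\big(CI_t+C\sqrt{I_t\omega_t}\big)\,\tilde\Psi(p(t+1)).$$

Choose $l$ with $p_{t+1}\in B(o_l,\rho)$. Since $\tilde\Psi\ge0$, Taylor's formula gives the inequality of Glaeser (1963): $|\nabla\tilde\Psi|^2\le Cc_l\tilde\Psi$ on $B(o_l,2\rho)$. Thus $\tilde\Psi^{1/2}$ is $C\sqrt{c_l}$-Lipschitz there. Using Lemma 6, the bound $\tilde\Psi\le c_l$, and then Cauchy–Schwarz,

$$\begin{aligned}
\sqrt{J_t}\,\Psi_t(p_t)&\le e^{CI_t}\Big(\tilde\Psi(p_{t+1})^{1/2}+C\sqrt{I_t\,\omega(o_l)c_l}\Big)^2\\
&\le e^{CI_t}(1+CI_t/\tau)\big(\tilde\Psi(p_{t+1})+\tau\omega(o_l)c_l\big)\\
&\le e^{CI_t/\tau}\,\Psi_{t+1}(p_{t+1}).
\end{aligned}$$

Multiply these inequalities along the segment and use (8). Every quiet segment ending at time $t$ then satisfies

$$J\le C\,\Psi_t(p_t)^2.$$

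Each ball $B(o_l,\rho)$ contains points $p_t$ from only boundedly many cubes. Sobolev embedding now gives

$$\sum_Q\sup J\le C\mathcal N(\Psi_t),\qquad\sum_Q\sup\,(\omega_tJ)\le C\mathcal R(\Psi_t).$$

Both assertions follow from (20). $\square$
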